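\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\def\R{\mathbb{R}}
\def\Id{\operatorname{Id}}
\def\spann{\operatorname{span}}
\def\Ran{\R_{\mathrm{an}}}
\def\Rexp{\R_{\mathrm{an},\exp}}

\title{Which sub-Finsler spheres on the Cartan group are semi-algebraic?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the left-invariant sub-Finsler problem on the Cartan group for an arbitrary norm on the first layer. We prove that the unit sphere is semi-algebraic if the norm is polygonal, and that otherwise it is not even subanalytic. For every subanalytic norm the sphere is definable in the o-minimal structure $\Rexp$. The positive results rest on a bound, independent of the norm, for the number of elementary arcs and segments needed to join two points optimally. On the other free Carnot groups of step at least 3, no norm has a subanalytic sphere.
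\end{abstract}

\section{Introduction}

Carnot groups with polyhedral norms are the asymptotic cones of finitely generated nilpotent groups \cite{pansu}, and the regularity of their spheres is tied to the error term in the growth of such groups \cite{BL}. Spheres are hard to describe as soon as the step is at least 3. The smallest free group of this kind is the Cartan group, which has rank 2 and step 3.

Ardentov, Le Donne and Sachkov \cite{ALS1} studied the Cartan group with the $\ell_\infty$ norm. They proved that the part of the sphere filled by singular trajectories is semi-algebraic, and that each of its points is reached with at most 5 segments. They asked about the regularity of the whole sphere. In \cite{ALS2} they showed that, for the same norm, any two points are joined by a minimizer with at most 14 arcs. By the Tarski--Seidenberg theorem, this makes the whole $\ell_\infty$ sphere semi-algebraic. For the Euclidean norm the sphere is not subanalytic. This follows by projection from the theorem of Agrachev, Bonnard, Chyba and Kupka on the Martinet sphere \cite{ABCK}.

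Our aim is to decide the question for all norms, and for all free Carnot groups of step at least 3.

\bigskip

The main result (Theorems \ref{th:cartan} and \ref{th:free}) is the following.
\begin{quote}
\emph{On a free Carnot group of rank at least $2$ and step at least $3$, with an arbitrary norm, the unit sphere is semi-algebraic if and only if the group is the Cartan group and the norm is polygonal. In all other cases it is not subanalytic.}
\end{quote}
On the Cartan group a weaker regularity survives. If the unit disc of the norm is subanalytic, as for $\ell_p$ with rational $p$, then the distance is definable in $\Rexp$. In particular the sphere is a finite union of analytic submanifolds (Theorem~\ref{th:logexp}). In rank at least 3 and step at least 3, such definability fails for every polyhedral norm.

The text is arranged as follows. Sec.~2 contains the problem and the facts on definable sets that we use. Sec.~3 records the maximum principle, and Sec.~4 treats abnormal and singular trajectories.

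In Sec.~5 we give two ways of simplifying a trajectory without moving its endpoint. In Sec.~6 we deduce that, for any norm, two points of the Cartan group are joined by a minimizer made of at most 5 segments and 6 elementary arcs, each of which turns at most once.

Sec.~7 deals with spheres on the Cartan group, and Sec.~8 with the other free groups. Sec.~9 lists open questions.

\bigskip

Several other works are close to ours. Extremals on the Cartan group for an arbitrary norm were found by Lokutsievskiy \cite{Lok} and by Berestovskii and Zubareva \cite{BZ}. The area parameter in Sec.~3 and the division into cases in Sec.~6 come from these papers; what we add is the analysis of optimality. For the Euclidean norm the cut time is known exactly \cite{AH}. The $\ell_\infty$ spheres in the Heisenberg, Grushin and Martinet cases are computed in \cite{BBLDS}. In sub-Riemannian geometry, exponentially small terms near abnormal minimizers are a known obstruction to subanalyticity, and they lead to the log-exp category \cite{ABCK,BT}; see also \cite{AG}, and \cite{survey} for the Engel group. We use the same obstruction, but detect it by a calibration, with no integration of geodesics. Finally, polyhedral norms admit minimizers with boundedly many segments in step 2 \cite{stoll}, whereas in higher step chattering can occur \cite{LZ}.

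\section{Problem statement. Definable sets}

Let $G_{r,s}$ be the free Carnot group of rank $r\ge2$ and step $s$, in exponential coordinates, with generators $X_1,\dots,X_r$ and dilations $\delta_\rho$. The Cartan group is $M=G_{2,3}$. The nonzero brackets of its Lie algebra are
$$[X_1,X_2]=X_3,\qquad [X_1,X_3]=X_4,\qquad [X_2,X_3]=X_5 .$$
Let $U\subset\R^r$ be a compact convex set with $0$ in its interior. We call its gauge $\|\cdot\|$ a norm, although we never need $U=-U$. Consider the problem
\begin{equation}\label{sys}
\dot q=\sum_{i=1}^r u_iX_i,\quad u\in U,\qquad q(0)=\Id,\quad q(T)=q_1,\qquad T\to\min .
\end{equation}
It has a solution by the Rashevsky--Chow and Filippov theorems \cite{notes}. The minimal time $d(q_1)$ is continuous and proper, and $d\circ\delta_\rho=\rho\,d$. Put $S=\{d=1\}$ and $B=\{d\le1\}$.

For a Lipschitz curve $\gamma$ in $\R^r$, let $\ell(\gamma)=\int\|\dot\gamma\|\,dt$, and let $g(\gamma)$ be the endpoint of the trajectory from $\Id$ with control $\dot\gamma$. The map $g$ is invariant under translations and reparametrizations, and it takes concatenations to products. We call $\gamma$ \emph{optimal} if $\ell(\gamma)=d(g(\gamma))$. The following facts are standard.
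\begin{itemize}
\item[(G1)] If $\omega$ is a 1-form with polynomial coefficients of degree at most $s-1$, then $\int_\gamma\omega$ is a polynomial in $g(\gamma)$, $\gamma(0)$ and the coefficients of these polynomials.
\item[(G2)] In $M$, conversely, $g(\gamma)$ is a polynomial in the endpoints of $\gamma=(x,y)$ and the integrals $\int_\gamma y\,dx$, $\int_\gamma y^2dx$, $\int_\gamma xy\,dx$.
\item[(G3)] For $s'\le s$, a linear surjection $A:\R^r\to\R^{r'}$ induces a polynomial homomorphism $G_{r,s}\to G_{r',s'}$. It maps the ball defined by $U$ onto the ball defined by $AU$. In particular, we may change linear coordinates in $\R^r$.
\end{itemize}

All o-minimal structures below expand the real field, and real parameters are allowed; see \cite{DM96}. In such a structure, a definable subset of $\R$ is a finite union of points and intervals. Every definable set is a finite union of $C^2$ cells. Sets obtained from definable ones by first-order formulas are definable. Thus, by dilations, if one of $S$, $B$, $d$ is definable, then so are the other two.

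A structure is \emph{polynomially bounded} if each definable function of one variable is $O(t^n)$ at $+\infty$ for some $n$. The structure $\Ran$ of globally subanalytic sets is o-minimal and polynomially bounded. A compact set is definable in it if and only if it is subanalytic. Its expansion $\Rexp$ by the exponential function is o-minimal and has analytic cell decomposition \cite{DM94,DM96}. We also need a theorem on integration \cite{CLR}, \cite[Theorem 1.3]{CM}:
\begin{itemize}
\item[(I)] If $f(p,\sigma)$ is definable in $\Ran$, and $f(p,\cdot)$ is integrable for all $p$ in an $\Ran$-definable set, then on this set $\int f(p,\sigma)\,d\sigma$ is a polynomial in $\Ran$-definable functions and logarithms of positive such functions. In particular it is definable in $\Rexp$.
\end{itemize}

\section{Pontryagin Maximum Principle}

In Secs.~3--7 the group is $M$. Let $\gamma=(x,y)$ be optimal, with $u=\dot\gamma$ and $\|u\|=1$. The maximum principle \cite{notes} gives Lipschitz functions $h=(h_1,h_2)$, $h_3$ and constants $h_4,h_5$, not all zero, such that
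\begin{gather}
\dot h_1=-u_2h_3,\qquad \dot h_2=u_1h_3,\qquad \dot h_3=u_1h_4+u_2h_5,\label{ham}\\
\langle h,u\rangle=\max_{v\in U}\langle h,v\rangle\equiv H\ge0 .\label{max}
\end{gather}
Thus $h_3$ is an affine function of the point $\gamma(t)$.

In the normal case $H>0$ we take $H=1$, so that $h$ moves on the boundary of the polar set $U^\circ$. Parametrize $\partial U^\circ$ counterclockwise by twice the swept area. This gives a Lipschitz map $P=(P_1,P_2):\R\to\partial U^\circ$ with period $\Theta=2\operatorname{area}(U^\circ)$. Write $h(t)=P(\theta(t))$ with $\theta$ continuous. By \eqref{ham} and \eqref{max},
\begin{equation}\label{theta}
\dot\theta=h_1\dot h_2-h_2\dot h_1=h_3,\qquad
u=N(\theta):=(P_2'(\theta),-P_1'(\theta))\quad\text{a.e. on }\{h_3\ne0\}.
\end{equation}

\begin{definition}
A Lipschitz curve $\gamma:[t_0,t_1]\to\R^2$ is an \emph{elementary arc} if $\dot\gamma=N(\theta)$ a.e., where $\theta$ is a $C^1$ function such that $\dot\theta(t)$ is an affine function of $\gamma(t)$, $\dot\theta\ne0$ on $(t_0,t_1)$, and $|\theta(t_1)-\theta(t_0)|\le\Theta$.
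\end{definition}

Translates and positive multiples of elementary arcs are elementary. Along an elementary arc, $h=P(\theta)$ and $h_3=\dot\theta$ satisfy \eqref{ham}. If $U$ is an $m$-gon, then so is $U^\circ$, and an elementary arc is a broken line with at most $m+1$ edges.

Suppose that $(h_4,h_5)\ne0$. After rotating the plane together with $U$ and translating $\gamma$, we have $h_3=\kappa y$ with $\kappa>0$. Replacing $\gamma(t)$ by $\sqrt\kappa\,\gamma(t/\sqrt\kappa)$ makes $\kappa=1$. Then \eqref{ham} gives
\begin{equation}\label{normal}
\dot\theta=h_3=y,\qquad dh_2=y\,dx,\qquad \frac{y^2}{2}+P_1(\theta)\equiv E
\end{equation}
with a constant $E$.

\section{Abnormal and singular trajectories}

We use \cite[Proposition 1]{ALS1}: \emph{a point of $M$ reached at time $T$ by a control with $u_2\equiv1$, $|u_1|\le1$ is also reached at time $T$ by such a control that is piecewise constant with at most $4$ switchings.}

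\begin{lemma}\label{lem:sing}
If $H=0$ or $h_3\equiv0$, then $g(\gamma)$ is reached by an optimal broken line with at most $5$ edges.
\end{lemma}
\begin{proof}
A curve contained in a line can be replaced by its chord. If $H=0$, then $h\equiv0$, and $h_3\equiv0$ by \eqref{ham}. Hence $u$ is orthogonal to $(h_4,h_5)\ne0$, and $\gamma$ lies in a line.

If $H=1$ and $h_3\equiv0$, then $h$ is constant, and $u$ lies in the face of $U$ exposed by $h$. If this face is a point, $\gamma$ is a segment. Otherwise a linear map takes the face to $[-1,1]\times\{1\}$, and the quoted proposition applies.
\end{proof}

\section{Loops and waves}

The first two lemmas hold for arbitrary Lipschitz curves.

\begin{lemma}\label{lem:loops}
Let $\beta$ be an oriented rectifiable Jordan curve based at $0$. Suppose that, on three non-overlapping time intervals, $\gamma$ runs through $\beta+p_1$, $\beta+p_2$, $\beta+p_3$, where the points $p_i$ are collinear (they may coincide). Then $\gamma$ is not optimal.
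\end{lemma}
\begin{proof}
Let $l=\ell(\beta)$. Let $A$ be the signed area and $c$ the centroid of the domain bounded by $\beta$. The convex function $p\mapsto\|p\|+\|-p\|$ is at most $l$ on $\beta$, hence also at $c$.

For $\alpha\ge1$ define a closed curve $\beta_\alpha$ as follows. It goes straight from $0$ to $(1-\sqrt\alpha)c$, runs through $c+\sqrt\alpha(\beta-c)$, and returns straight to $0$. Then
$$\ell(\beta_\alpha)\le(2\sqrt\alpha-1)\,l\le\alpha l,$$
and the last inequality is strict if $\alpha>1$. Let $\omega$ be a 1-form with coefficients of degree at most 2, so that $d\omega=f\,dx\wedge dy$ with $f$ affine. By Green's formula,
$$\int_{\beta_\alpha+p}\omega=\alpha A f(c+p).$$

Number the loops so that $p_2=(1-\lambda)p_1+\lambda p_3$ with $\lambda\in[0,1]$. Delete $\beta+p_2$, replace $\beta+p_1$ by $\beta_{2-\lambda}+p_1$, and replace $\beta+p_3$ by $\beta_{1+\lambda}+p_3$. Since $f$ is affine, $\int_\gamma\omega$ does not change. By (G2), neither does $g(\gamma)$. The two new loops have total length less than $3l$.
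\end{proof}

For a curve $k$ with velocity $u(t)$, $t\in[0,\tau]$, let $\bar k$ be a curve with velocity $u(\tau-t)$. This is the symmetry used in \cite{ALS1} to bound the number of switchings of singular controls. Below, ``horizontal'' means parallel to the $x$-axis, and segments may reduce to points.

\begin{lemma}\label{lem:waves}
Let $k$ have a horizontal chord, and let
$$\gamma=\sigma_0\,(k\,\sigma_1\bar k)\,\sigma_2\,(k\,\sigma_3\bar k)\cdots(k\,\sigma_{2n-1}\bar k)\,\sigma_{2n},\qquad n\ge1,$$
be a concatenation in which the $\sigma_i$ are horizontal segments. Put $\rho=n^{1/3}$. Then there are horizontal segments $\sigma,\sigma'$ such that $\tilde\gamma=\sigma\,(\rho k)\,\sigma'(\rho\bar k)$ satisfies $g(\tilde\gamma)=g(\gamma)$ and $\ell(\tilde\gamma)\le\ell(\gamma)$.
\end{lemma}
\begin{proof}
Write $\log g(k)=\xi X_1+zX_3+W$ with $W\in\spann(X_4,X_5)$. Since $g(\bar k)=\delta_{-1}(g(k)^{-1})$, we have $\log g(\bar k)=\xi X_1-zX_3+W$. Let $k_a$ be the concatenation of $k$, the segment with displacement $(a,0)$, and $\bar k$. The Campbell--Hausdorff formula gives
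$$\log g(k_a)=(2\xi+a)X_1-z(\xi+a)X_4+2W .$$
This is affine in $a$ and lies in the abelian subalgebra $\spann(X_1,X_4,X_5)$.

Let $(a_i,0)$ be the displacement of $\sigma_i$. Let $a$ be the mean of the $a_i$ with $i$ odd, and $b$ the sum of the $a_i$ with $i$ even. Write $\log g(k_a)=\zeta X_1+W'$ with $W'$ central. Then
$$\log g(\gamma)=(b+n\zeta)X_1+nW'=\big(b+(n-\rho)\zeta\big)X_1+\big(\rho\zeta X_1+\rho^3W'\big).$$
Hence $g(\gamma)=g(\tilde\gamma)$, where $\tilde\gamma$ is the segment with displacement $(b+(n-\rho)\zeta,0)$ followed by $\rho k_a$. We have $\rho\le n$ and $\|(\zeta,0)\|\le\ell(k_a)$. By convexity of the norm,
$$\ell(\tilde\gamma)\le\|(b,0)\|+n\,\ell(k_a)\le\ell(\gamma).\qedhere$$
\end{proof}

The next lemma provides the loops required in Lemma \ref{lem:loops}. Put $E_+=\max P_1$ and $F_+=\{p\in U^\circ\mid p_1=E_+\}$.

\begin{lemma}\label{lem:turn}
Let $\gamma:[0,\tau]\to\R^2$ be a normal extremal arc satisfying \eqref{normal}, with $y\ne0$ on $(0,\tau)$ and $|\theta(\tau)-\theta(0)|=\Theta$. Suppose that $h(0)\in F_+$ and that $h(t)\notin F_+$ for small $t>0$. Then some subarc of $\gamma$ is a Jordan curve.
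\end{lemma}
\begin{proof}
Put $\eta=|y|=\sqrt{2(E-h_1)}$. The point $h$ goes once around the convex curve $\partial U^\circ$. So there are $0<t_1\le t_2<t_3\le\tau$ such that $\eta$ strictly increases on $[0,t_1]$, is constant on $[t_1,t_2]$, strictly decreases on $[t_2,t_3]$, and equals $\eta(0)$ on $[t_3,\tau]$.

For $\eta(0)\le c<\eta(t_1)$ put $\Delta(c)=x(t'')-x(t')$, where $t'\in[0,t_1)$ and $t''\in(t_2,t_3]$ solve $\eta=c$. Since $h_2(\tau)=h_2(0)$, \eqref{normal} and Fubini's theorem give
\begin{equation}\label{fub}
0=\int_\gamma\eta\,dx=\eta(0)\big(x(\tau)-x(0)\big)+\int_{\eta(0)}^{\eta(t_1)}\Delta(c)\,dc .
\end{equation}
Suppose that $\gamma$ is injective. Then the continuous function $\Delta$ has no zeros. Also $x(t)-x(0)$ has no zeros on $[t_3,\tau]$, and it equals $\Delta(\eta(0))$ at $t_3$. Thus $\Delta$ and $x(\tau)-x(0)$ have one and the same sign, which contradicts \eqref{fub}.

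On the other hand, $h$ is uniformly continuous and $\langle h,u\rangle=1$. So there is $\varepsilon>0$ such that, for every $t_0$, the function $\langle h(t_0),\gamma(t)\rangle$ strictly increases for $|t-t_0|\le\varepsilon$. The pairs $t<t'$ with $\gamma(t)=\gamma(t')$ therefore form a nonempty compact set. A pair with the least $t'-t$ bounds a Jordan subarc.
\end{proof}

\section{Structure of minimizers}

\begin{theorem}\label{th:structure}
For any norm and any $q\in M$, there is an optimal curve $\gamma$ with $g(\gamma)=q$ that is a concatenation of at most $5$ segments and at most $6$ elementary arcs.
\end{theorem}
\begin{proof}
Take any optimal curve $\gamma:[0,T]\to\R^2$ for $q$. By Lemma \ref{lem:sing} we may assume that $H=1$ and $h_3\not\equiv0$.

\medskip\noindent\emph{Case 1): $h_4=h_5=0$.} Here $h_3$ is a nonzero constant, and $\gamma$ is a translate of $(h_2,-h_1)/h_3$. So $\gamma$ runs along a closed convex curve. By Lemma \ref{lem:loops} it makes fewer than three turns, and it splits into at most 3 elementary arcs.

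\medskip
In the remaining cases we use the normalization \eqref{normal}.

\medskip\noindent\emph{Case 2): $E>E_+$.} Now $y$ never vanishes, and $\dot\theta=\pm\sqrt{2(E-P_1(\theta))}$ with a fixed sign. Thus $u$ and $y$ are periodic. Cut $\gamma$ at the instants when $h$ leaves $F_+$. All pieces are elementary. Apart from the first and the last, they are horizontal translates of one arc, to which Lemma \ref{lem:turn} applies. By Lemma \ref{lem:loops} there are at most two such translates. So $\gamma$ consists of at most 4 elementary arcs.

\medskip\noindent\emph{Case 3): $E\le E_+$.} The set $\{P_1<E\}$ is nonempty because $y\not\equiv0$. By convexity of $U^\circ$ it equals $I+\Theta\mathbb Z$, where $I$ is an open interval of length $|I|\le\Theta$.

Call the restriction of $\gamma$ to the closure of a component of $\{t\mid y(t)\ne0\}$ an \emph{excursion}. On the component, $\theta$ is strictly monotone and stays in a translate of $I$. Hence each excursion is an elementary arc. Call it \emph{complete} if $y=0$ at both its ends. An incomplete excursion starts at time $0$ or ends at time $T$.

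On a complete excursion, $\theta$ crosses a whole translate of $I$ with speed $\sqrt{2(E-P_1(\theta))}$. By \eqref{theta}, all complete excursions with $y>0$ are horizontal translates of one curve. The same holds for $y<0$, and the two controls differ by reversal of time. In particular all complete excursions have the same duration, so their number is finite. On the intervals that remain, $\theta$ is constant and $\gamma$ lies on the $x$-axis; we may take these parts of $\gamma$ to be segments.

\smallskip\emph{Subcase 3a): $|I|=\Theta$.} Then $E=E_+$ and $F_+$ is a point, so Lemma \ref{lem:turn} applies to each complete excursion. By Lemma \ref{lem:loops} there are at most two complete excursions of each sign. With the incomplete ones, this gives at most 6 elementary arcs. The segments lie before, between or after the complete excursions, so there are at most 5 of them.

\smallskip\emph{Subcase 3b): $|I|<\Theta$.} The translates of $I$ have disjoint closures. Each excursion after the first starts at the value of $\theta$ where the preceding one ended, so it moves back through the same interval. Hence the signs of $y$ alternate. If there are at least two complete excursions, the part of $\gamma$ between the first and the last zero of $y$ is a curve as in Lemma \ref{lem:waves}, possibly followed by one excursion and one segment. We apply that lemma. In all cases we are left with at most 5 elementary arcs and 3 segments.
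\end{proof}

\begin{remark}
For an $m$-gon we get an optimal broken line with at most $6m+11$ edges. We do not claim that these numbers are sharp, and for the square the bound in \cite{ALS2} is better.
\end{remark}

\section{Spheres on the Cartan group}

\subsection{Characterization of semi-algebraic spheres}

\begin{theorem}\label{th:cartan}
For any norm on the first layer of the Cartan group, the following are equivalent:
\begin{itemize}
\item[$(a)$] $U$ is a polygon;
\item[$(b)$] $S$ is semi-algebraic;
\item[$(c)$] $S$ is subanalytic;
\item[$(d)$] $S$ is definable in some polynomially bounded o-minimal structure.
\end{itemize}
\end{theorem}
\begin{proof}
Let $U$ be an $m$-gon, put $n=6m+11$, and identify $\R^2$ with $\spann(X_1,X_2)$. By Theorem \ref{th:structure},
$$B=\Big\{e^{v_1}\cdots e^{v_n}\ \Big|\ v_i\in\R^2,\ \sum\|v_i\|\le1\Big\}.$$
This is a polynomial image of a polytope, so $(a)\Rightarrow(b)$ by the Tarski--Seidenberg theorem. The implications $(b)\Rightarrow(c)\Rightarrow(d)$ hold because $S$ is compact.

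Assume $(d)$, and suppose that $U$ is not a polygon. We construct a definable function that approaches its limit exponentially fast and never attains it.

\medskip\noindent\emph{Step 1: coordinates.} The set $U$ is a projection of $B$, so it is definable. Hence $\partial U$ is a finite union of points and $C^2$ arcs. One of these arcs has nonzero curvature at some point $e$. Choose linear coordinates in which $e=(1,0)$ and the tangent at $e$ is $\{u_1=1\}$. This line meets $U$ only at $e$. So there are $c,C>0$ such that
\begin{equation}\label{quad}
1-u_1\ge c\,u_2^2\quad\text{if }\|u\|=1,\qquad\qquad \|(1,p)\|\le1+Cp^2\quad\text{for all }p\in\R .
\end{equation}
Put $C_1=C+1$, $K=\max_U|u_2|$ and $\varepsilon=1/(30K)$. Fix $a\in(0,1/2]$ with $2C_1a^2\le\varepsilon$.

Let $D\ge1$. For a curve $\gamma$ from $(0,a)$ to $(D,0)$ put
$$\mu(\gamma)=\int_\gamma y^2dx,\qquad J(\gamma)=\ell(\gamma)-D+\mu(\gamma)=\int\Lambda(y,\dot\gamma)\,dt,$$
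where
\begin{equation}\label{lagr}
\Lambda(y,u)=\|u\|-u_1+y^2u_1=y^2\|u\|+(1-y^2)(\|u\|-u_1).
\end{equation}
Call $\gamma$ \emph{admissible} if $\ell(\gamma)-D\le\varepsilon$ and $\mu(\gamma)\le\varepsilon$. Step 4 shows that admissible curves exist. Let $V(D)$ be the infimum of $J$ over them.

By (G1), $\mu(\gamma)$ is a polynomial $\mu(q)$ in $q=g(\gamma)$. Thus $V(D)$ is the minimum of $d(q)-D+\mu(q)$ over the compact set of points $q$ with first-layer component $(D,-a)$, with $d(q)\le D+\varepsilon$ and with $\mu(q)\le\varepsilon$. So the infimum is attained, and $V$ is definable.

\medskip\noindent\emph{Step 2: admissible curves lie in the strip $|y|\le1/2$.} Let $\|\dot\gamma\|=1$ and $Y=\max|y|$. Since $|\dot y|\le K$ and the curve ends on the $x$-axis,
$$\frac{Y^3}{3K}\le\int y^2dt=\mu(\gamma)+\int y^2(1-u_1)\,dt\le\varepsilon(1+Y^2).$$
If $Y>1/2$, the right side is less than $5\varepsilon Y^2$. Then $Y<15K\varepsilon=1/2$, a contradiction.

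\medskip\noindent\emph{Step 3: lower bound.} For $|y|\le1/2$ put
$$\psi(y)=\inf_{\sigma\in\R}\Lambda\big(y,(\sigma,-1)\big),\qquad V_\infty=\int_0^a\psi(y)\,dy .$$
The function $\psi$ is upper semicontinuous, and it is nonnegative by \eqref{lagr}. Taking $\sigma=1/|y|$, or $\sigma\to+\infty$ when $y=0$, we get $\psi(y)\le C_1|y|$ from \eqref{quad}.

By homogeneity and nonnegativity of $\Lambda$, we have $\Lambda(y,u)\ge-\psi(y)u_2$ for all $u$. Hence $J(\gamma)\ge-\int\psi(y)\dot y\,dt=V_\infty$ for every admissible curve. If equality holds and $\|\dot\gamma\|=1$, then \eqref{quad} and \eqref{lagr} give, almost everywhere,
$$\tfrac34\,c\,\dot y^2\le\Lambda(y,\dot\gamma)=-\psi(y)\dot y\le C_1|y||\dot y| .$$
So $|\dot y|\le\frac{4C_1}{3c}|y|$. By Gronwall's inequality $y$ cannot pass from $a$ to $0$. Therefore $V(D)>V_\infty$.

\medskip\noindent\emph{Step 4: upper bound.} For $0<y\le a$ we have $\Lambda(y,u)\ge y^2\|u\|$, so the infimum defining $\psi(y)$ is attained. Let $\sigma(y)$ be the least minimizer. It is a Borel function, and
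$$\sigma(y)\le\|(\sigma(y),-1)\|\le\psi(y)/y^2\le C_1/y .$$
Put $b=a\exp(-(D-1)/C_1)$, and let $\gamma$ consist of three parts.
\begin{itemize}
\item It descends from height $a$ to height $b$ with velocity $(\sigma(y),-1)$. This adds $\int_b^a\psi\le V_\infty$ to $J$, and it increases $x$ by at most $C_1\log(a/b)=D-1$.
\item It follows a segment with displacement $(1,-b)$. This adds at most $C_1b^2$ to $J$.
\item It moves to the right along the $x$-axis up to $(D,0)$. This adds nothing to $J$.
\end{itemize}
Thus $J(\gamma)\le V_\infty+C_1b^2\le\frac32C_1a^2$. By \eqref{lagr}, $0\le\ell(\gamma)-D\le\frac43J(\gamma)\le\varepsilon$. Also $\mu(\gamma)\le J(\gamma)\le\varepsilon$. So $\gamma$ is admissible, and
$$0<V(D)-V_\infty\le C_1a^2\exp\big(-2(D-1)/C_1\big),\qquad D\ge1 .$$
The definable function $1/(V-V_\infty)$ grows exponentially, which contradicts $(d)$.
\end{proof}

\subsection{Subanalytic norms}

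\begin{theorem}\label{th:logexp}
If $U\subset\R^2$ is subanalytic, then the distance $d$ on the Cartan group is definable in $\Rexp$. In particular, $S$ is a finite union of connected real-analytic submanifolds.
\end{theorem}
\begin{proof}
Let $\mathcal D=\{(q,T)\in M\times\R\mid d(q)\le T\}$; this set is closed. It is enough to find an $\Rexp$-definable set $\mathcal E\subset\mathcal D$ that contains $(g(\gamma),\ell(\gamma))$ for all segments and all elementary arcs $\gamma$. Indeed, Theorem \ref{th:structure} then gives
$$B=\Big\{q_1\cdots q_{11}\ \Big|\ (q_i,T_i)\in\mathcal E,\ \sum T_i\le1\Big\}.$$
Segments contribute the $\Ran$-definable set of pairs $(e^v,\|v\|)$.

The set $U^\circ$ is definable in $\Ran$. By radial projection of a square we obtain an $\Ran$-definable Lipschitz path $p:[0,1]\to\partial U^\circ$ that goes twice around counterclockwise and then twice clockwise. Along an elementary arc, $h$ traces $p|_{[a,b]}$ for some $a<b$, up to reparametrization.

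If $h_3$ is constant, the arc is a translate of $\lambda\,(p_2,-p_1)|_{[a,b]}$ with $\lambda\in\R$. By (G2) and (I), $g$ and $\ell$ of such a curve are $\Rexp$-definable functions of $(\lambda,a,b)$.

For nonconstant $h_3$, take parameters $R\in SO(2)$, $E\in\R$, $\rho>0$, $0\le a<b\le1$ and a sign. Write $Rp=(\tilde p_1,\tilde p_2)$, and require that $\tilde p_1<E$ on $[a,b]$. Define a curve $\gamma=(x,y)$ on $[a,b]$ by
$$y=\pm\sqrt{2(E-\tilde p_1)},\qquad x'=\tilde p_2'/y,\qquad x(a)=0 .$$
Then
\begin{align*}
x(b)&=\int_a^b\frac{\tilde p_2'}{y}\,d\sigma, & \int_\gamma y\,dx&=\tilde p_2(b)-\tilde p_2(a),\\
\int_\gamma y^2dx&=\int_a^b y\,\tilde p_2'\,d\sigma, & \int_\gamma xy\,dx&=x(b)\tilde p_2(b)-\int_a^b\frac{\tilde p_2\,\tilde p_2'}{y}\,d\sigma .
\end{align*}
The last formula is an integration by parts, and it removes the only iterated integral. All integrands on the right, and also $\|R^{-1}\gamma'\|$, are $\Ran$-definable in $\sigma$ and the parameters. They are bounded for each fixed value of the parameters. By (G2) and (I), $g$ and $\ell$ of the curve $\rho R^{-1}\gamma$ are $\Rexp$-definable functions of the parameters.

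Consider an elementary arc with nonconstant $h_3$. By \eqref{normal}, each compact subarc that avoids its two ends is a translate of such a curve $\rho R^{-1}\gamma$. The values of $g$ and $\ell$ on these subarcs approach their values on the whole arc. So we can take for $\mathcal E$ the closure of the set of pairs $(g,\ell)$ given by the three families.
\end{proof}

\section{Spheres on the other free Carnot groups}

For polyhedral norms, the obstructions already appear in the part of the sphere filled by singular trajectories.

\subsection{Rank 2, step 4}

\begin{prop}\label{prop:step4}
If $U$ is a polygon, then the ball of $G_{2,4}$ is not definable in any polynomially bounded o-minimal structure.
\end{prop}
\begin{proof}
Choose coordinates in which $(1,0)$ and $(0,1)$ are adjacent vertices of $U$. Then $\|u\|\ge u_1+u_2$, with equality exactly when $u_1,u_2\ge0$. So the curves of length at most 2 from $(0,0)$ to $(1,1)$ are exactly those along which $x$ and $y$ are nondecreasing. For $0<\varepsilon<1$, let $\Phi(\varepsilon)$ be the maximum over these curves of
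$$\int_\gamma\Big(\varepsilon y-\frac{(1-x)y^2}{2}\Big)dx .$$
If the ball is definable, then so is $\Phi$, by (G1).

For fixed $x\in[0,1)$, the integrand is maximal over $y\in[0,1]$ at $y=\min(1,\varepsilon/(1-x))$. This function of $x$ is nondecreasing. Its graph, preceded by a vertical segment, is one of our curves. Hence
$$\Phi(\varepsilon)=\int_0^\varepsilon\Big(\varepsilon-\frac\xi2\Big)d\xi+\int_\varepsilon^1\frac{\varepsilon^2}{2\xi}\,d\xi=\frac{3\varepsilon^2}{4}-\frac{\varepsilon^2}{2}\log\varepsilon .$$
Thus the logarithm is definable, and so is the exponential function.
\end{proof}

\subsection{Rank at least 3, step 3}

\begin{prop}\label{prop:rank3}
If $r\ge3$ and $U$ is a polytope, then the ball of $G_{r,3}$ is not definable in any o-minimal structure.
\end{prop}
\begin{proof}
Let $F$ be a two-dimensional face of $U$, and let $a_1,a_2,a_3$ be consecutive vertices of $F$. They are linearly independent, so there are linear functions $x_1,x_2,x_3$ with $x_i(a_j)=\delta_{ij}$. On $F$ we have
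$$x_1\ge0,\qquad x_3\ge0,\qquad x_1+x_2+x_3=1 .$$
Consider curves $\gamma:[0,3]\to\R^r$ from $0$ to $a_1+a_2+a_3$ with $\dot\gamma\in U$. Applying a linear function that exposes $F$, we see that $\dot\gamma\in F$ a.e. Put $\xi=x_1-x_2$ and $\eta=x_2-x_3$. Let $Z$ be the set of those $\rho>0$ for which one of these curves satisfies
\begin{equation}\label{three}
\int_\gamma\eta^2dx_1=\int_\gamma\xi^2dx_3=\int_\gamma(\xi+\eta-\rho)^2dx_2=0 .
\end{equation}
If the ball is definable, then so is $Z$, by (G1). We show that $Z=\{1/n\mid n=1,2,\dots\}$, which is not a finite union of points and intervals.

If $\rho=1/n$, use the controls $a_1,a_2,a_3$ for time $\rho$ each, and repeat this $n$ times. The resulting curve satisfies \eqref{three}.

Conversely, assume \eqref{three}. The first two integrands are nonnegative, so $\eta\dot x_1=\xi\dot x_3=0$ a.e. The derivative of a Lipschitz function vanishes a.e. on its zero set. Therefore, almost everywhere,
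$$(\dot x_1,\dot x_2,\dot x_3)=\begin{cases}
(1,0,0)&\text{if }\xi\ne0,\ \eta=0,\\
(0,0,1)&\text{if }\xi=0,\ \eta\ne0,\\
(0,1,0)&\text{if }\xi\ne0,\ \eta\ne0,\\
(\frac13,\frac13,\frac13)&\text{if }\xi=\eta=0 .
\end{cases}$$
In particular $\dot x_2\ge0$. The third integral now forces $\xi+\eta=\rho$ a.e. in the last two cases, so the last case occurs only on a null set. Thus the point $(\xi,\eta)$ stays on the three lines $\eta=0$, $\xi+\eta=\rho$, $\xi=0$. It moves along them with velocities $(1,0)$, $(-1,1)$, $(0,-1)$ respectively.

These lines consist of the boundary of a triangle and six disjoint open rays. The point starts and ends at the vertex $(0,0)$. It cannot enter a ray, since with a constant nonzero velocity it could not come back. So it runs around the triangle in one direction, and each turn takes time $3\rho$. The total time is 3, so $1/\rho$ is an integer.
\end{proof}

\subsection{Arbitrary norms}

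\begin{theorem}\label{th:free}
Let $r\ge2$, $s\ge3$ and $(r,s)\ne(2,3)$. Then, for any norm, the sphere of $G_{r,s}$ is not definable in any polynomially bounded o-minimal structure. In particular, it is neither semi-algebraic nor subanalytic. If $r\ge3$ and the norm is polyhedral, the sphere is not definable in any o-minimal structure.
\end{theorem}
\begin{proof}
The last statement follows from (G3) and Proposition \ref{prop:rank3}.

Suppose that the ball is definable in a polynomially bounded o-minimal structure. By (G3) and Theorem \ref{th:cartan}, the image of $U$ under every linear surjection onto $\R^2$ is a polygon. By Klee's theorem \cite{klee}, a convex body all of whose two-dimensional projections are polygons is a polytope. So $U$ is a polytope, and $r\ge3$ is excluded by the last statement. Hence $r=2$ and $s\ge4$. Now (G3) contradicts Proposition \ref{prop:step4}.
\end{proof}

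\section{Conclusion}

The semi-algebraicity found in \cite{ALS1} holds for the whole sphere and for all polygonal norms on the Cartan group. Among free Carnot groups of step at least 3, it holds in no other case. We have not addressed the following questions about the Cartan group:
\begin{itemize}
\item the best constants in Theorem \ref{th:structure} that are valid for all norms,
\item the exact cut time for a general norm,
\item whether the sphere is definable in some o-minimal structure whenever the norm is.
\end{itemize}

\end{document}
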